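# When Does Preconditioning Beat Normalization? Optimal Acceleration in Sign and Spectral Geometries under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that nonconvex optimization can be accelerated in the geometries of sign descent, layer-wise normalization and Muon, although smooth convex optimization cannot. Suppose the gradient and Hessian are Lipschitz in such a norm on $\mathbb R^d$, and the gradient noise has $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$. We give a stochastically preconditioned method that finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-7/4}\log d)$ iterations, using
$$\mathcal O\big(\varepsilon^{-7/4}\log d+R\,\varepsilon^{-3/2}(\sigma/\varepsilon)^{p/(p-1)}\big)$$
samples, where $R$ is the total rank of the layers. To our knowledge, earlier guarantees needed $\varepsilon^{-2}$ iterations or lost a power of $R$. The first term is optimal up to the logarithm for deterministic algorithms. The second is optimal for all randomized algorithms when the layers are wide. The acceleration extends to every norm that satisfies Burkholder's martingale inequality. Some hypothesis on the norm is necessary: without one, the $\varepsilon^{-2}$ rate of normalization is optimal for deterministic algorithms even on convex quadratics.

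## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be nonconvex and accessible through unbiased stochastic gradients. Given a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the task is to find $x$ with
$$\mathbb E\|\nabla f(x)\|_*\le\varepsilon. \tag{1}$$
Under heavy-tailed noise the standard method is normalized descent with momentum,
$$m_k=\theta m_{k-1}+(1-\theta)g_k,\qquad x_{k+1}=x_k+\eta\operatorname*{argmin}_{\|u\|\le1}\langle m_k,u\rangle. \tag{2}$$
The Euclidean norm gives normalized SGD, the maximum norm gives sign descent, and the spectral norm gives Muon.

Fang, Demmel and Lavaei (2026) proved that normalized SGD keeps its rate under any stochastic preconditioner of bounded condition number. They note that their analysis shows no acceleration from preconditioning, and they ask for a theory of layer-wise and block-structured methods. This leaves a basic question. *Can a preconditioner learned from heavy-tailed gradients improve the worst-case rate?*

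If only the gradient is Lipschitz, it cannot (Arjevani et al., 2023; Zhang and Lin, 2026). If the Hessian is also Lipschitz, Euclidean methods reduce the number of iterations from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ (Carmon et al., 2017; Li and Lin, 2023). They rely on Nesterov acceleration, which is impossible in the maximum and spectral norms: the best rate for smooth convex problems there is $1/T$ up to logarithms (Guzmán and Nemirovski, 2015). Running a Euclidean method and converting norms costs a power of the dimension.

We show that this barrier does not apply once the Hessian is Lipschitz.

- *Preconditioning accelerates.* A diagonal or two-sided preconditioner, learned during the run, recovers the Euclidean rate in these geometries.
- *The geometry must be used.* No deterministic method can beat $\varepsilon^{-2}$ with a guarantee that holds uniformly over all norms, as the noiseless guarantees for (2) do.

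The paper makes three contributions.

1. We give an explicit method for all block spectral norms. It uses $\mathcal O(\varepsilon^{-7/4}\log d)$ iterations, and its heavy-tailed sample term has no logarithmic loss (Theorem 4.4). Nothing is assumed about the condition number of the preconditioner.
2. We extend the rate to arbitrary norms, with $\log d$ replaced by the constant in Burkholder's inequality (Theorem 4.5).
3. We prove matching lower bounds for both terms (Theorem 5.1), and show that the dependence on the geometry cannot be removed in general (Theorem 5.2).

### 1.1 Related work

**Normalization under heavy tails.** Liu and Zhou (2025) obtain the optimal Euclidean rate, and Hübler, Pethick and Sra (2026) treat general norms. With a Lipschitz Hessian, gradient transport improves the sample exponent (Cutkosky and Mehta, 2020, 2021). The closest result is the transported Muon of Zhang and Lin (2026), which attains our second term in the spectral norm. It takes steps of fixed length and so needs order $\varepsilon^{-2}$ iterations (Remark 5.3). Their lower bound concerns Lipschitz gradients only.

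**Euclidean acceleration.** Our outer loop is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona (2023). Patitucci, Jiang and Mokhtari (2025) combine it with a half-step extrapolation and obtain $\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2}$ for the Euclidean norm and $p=2$. Zhou (2026) proved the Euclidean $\varepsilon^{-7/4}$ lower bound.

**Adaptive methods.** Ene, Nguyen and Vladu (2021), Kovalev (2025) and Xie et al. (2025) accelerate convex problems when one structured matrix dominates the Hessian everywhere. That assumption can be stronger than smoothness in the norm by a factor of the dimension. The diagonal case of our preconditioner update is due to Ene, Nguyen and Vladu. Xie et al. prove a matrix inequality related to Lemma 4.7.

**Martingales and regret.** Lemma 4.8 follows the method of turning martingale inequalities into online algorithms (Srebro, Sridharan and Tewari, 2011; Foster, Rakhlin and Sridharan, 2017). Here the inequality controls the moves of the learner rather than the losses.

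**Notation.** We write $q=p/(p-1)\ge2$, and $|\cdot|$ for the Euclidean or Frobenius norm. For a bilinear form, $\|H\|=\sup\{H[u,v]:\|u\|,\|v\|\le1\}$. The variables $e_1,e_2,\dots$ are independent random signs. The letters $c,C$ denote positive absolute constants.

## 2 Block Geometries and Their Preconditioners

A **block geometry** is the space $\mathcal X$ of real block-diagonal matrices with blocks of prescribed sizes $m_i\times n_i$, equipped with the operator norm. The dual norm is the nuclear norm. Put
$$d=\sum_i m_in_i,\qquad R=\sum_i\min\{m_i,n_i\}.$$
Then $|v|\le\sqrt R\,\|v\|$ and $|v|\le\|v\|_*$ on $\mathcal X$.

| Blocks | Norm | Method (2) | $R$ |
|---|---|---|---|
| one row | $\ell_2$ | normalized SGD | $1$ |
| scalars | $\ell_\infty$ | sign descent | $d$ |
| one row per layer | largest layer $\ell_2$ norm | layer-wise normalization | number of layers |
| weight matrices | largest spectral norm | Muon | total rank |

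Our preconditioners have the form $P(v)=Av+vB+\gamma v$, with $A,B$ positive definite. For scalar blocks this is a diagonal scaling, as in Adam. For matrix blocks there is a left and a right factor, as in Shampoo, but they enter as a Kronecker sum.

## 3 Takeaway: One Hessian Is Easier Than All Hessians

Let $u_k$ be the $k$-th step of a momentum method, and let $\delta_k=u_k-u_{k-1}$. An accelerated analysis must pay for the curvature term $\sum_kH[\delta_k,\delta_k]$.

**The usual bound.** Replacing each term by $L\|\delta_k\|^2$ allows a different Hessian at every step. Paying for this requires a regularizer that is $1$-strongly convex in the norm. In a block geometry, such a regularizer varies by order $R$ over the unit ball.

**The bound for one Hessian.** A Lipschitz Hessian is nearly constant over many steps. By Grothendieck's inequality, a single form with $\|H\|\le L$ is dominated by a Kronecker sum with $\operatorname{tr}A+\operatorname{tr}B=\mathcal O(L)$. This quadratic regularizer varies by only $\mathcal O(L)$ over the unit ball.

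The pair $(A,B)$ is unknown and changes along the trajectory. We enlarge the preconditioner multiplicatively in the directions in which the step has changed. The regret inequality pays for this growth, and the curvature term is only polylogarithmic in it.

## 4 Preconditioning Ensures Acceleration

**Algorithm 1: Preconditioned momentum with step clipping**

*Input:* integers $K,T,b$ and positive numbers $D,a,\gamma$. Start at the origin and run $K$ episodes. In each episode, let $x_0$ be the current point and set $u_0=0$, $A_1=aI$, $B_1=aI$. For $k=1,\dots,T$:

1. Set $y_k=x_{k-1}+\frac12u_{k-1}$. Let $g_k$ be the average of $b$ stochastic gradients at $y_k$.
2. With $P_k(v)=A_kv+vB_k+\gamma v$, set
$$u_k=\operatorname*{argmin}_{u\in\mathcal X,\ \|u\|\le D}\Big\{\langle g_k,u\rangle+\tfrac12\langle u-u_{k-1},P_k(u-u_{k-1})\rangle\Big\}.$$
3. With $\delta_k=u_k-u_{k-1}$, set
$$A_{k+1}=A_k+\frac{A_k^{1/2}\delta_k\delta_k^\top A_k^{1/2}}{8D^2},\qquad B_{k+1}=B_k+\frac{B_k^{1/2}\delta_k^\top\delta_kB_k^{1/2}}{8D^2}.$$
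4. Set $x_k=x_{k-1}+u_k$.

Each episode records $\bar y=\frac1T\sum_ky_k$. The output $\hat x$ is a uniformly random recorded point.

In the maximum norm, steps 2 and 3 act on each coordinate separately:
$$u_{k,i}=\operatorname{clip}_{[-D,D]}\Big(u_{k-1,i}-\frac{g_{k,i}}{2a_{k,i}+\gamma}\Big),\qquad a_{k+1,i}=a_{k,i}\Big(1+\frac{\delta_{k,i}^2}{8D^2}\Big).$$

We use three standard assumptions, all stated in the given norm.

**Assumption 4.1.** $f(0)-\inf f\le\Delta$.

**Assumption 4.2 (Smoothness).** The function $f$ is twice differentiable, with $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$.

**Assumption 4.3 (Heavy tails).** Given the past, a call at $y$ returns $\nabla f(y)+\zeta$ with $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_*^p\le\sigma^p$.

Throughout this section $0<\varepsilon\le\min\{L^2/\rho,(\Delta^2\rho)^{1/3}\}$, and
$$r=\sqrt{\frac{\varepsilon}{8\rho}},\qquad D=\frac rT,\qquad K=\Big\lceil\frac{4\Delta}{\varepsilon r}\Big\rceil,\qquad W=\{u:\|u\|\le D\}. \tag{3}$$
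The proofs are in Appendices A and C.

### 4.1 When the norm is a block spectral norm

**Theorem 4.4.** In a block geometry, let Assumptions 4.1–4.3 hold. Put $\ell=4+\ln(2d)$ and choose
$$T=\Big\lceil4\ell\sqrt{\tfrac{Lr}{\varepsilon}}\Big\rceil,\quad b=\max\Big\{1,\Big\lceil\tfrac RT\big(\tfrac{24\sigma}\varepsilon\big)^q\Big\rceil\Big\},\quad a=\frac L{2d},\quad\gamma=\frac{\varepsilon T}{24RD}.$$
Then the output of Algorithm 1 satisfies (1). The numbers of iterations and samples are
$$KT\le C\ell\,\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}},\qquad KTb\le C\ell\,\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}+CR\,\frac{\Delta\rho^{1/2}}{\varepsilon^{3/2}}\Big(\frac{24\sigma}{\varepsilon}\Big)^{q}.$$

The number of iterations does not depend on $\sigma$ or $p$, and it depends on the dimension only through $\ell$.

### 4.2 When the norm is arbitrary

Define the **Burkholder constant** of a norm by
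$$\beta=\sup\Big(\mathbb E\Big\|\sum_ke_k(M_k-M_{k-1})\Big\|^q\Big)^{1/q}\ge1.$$
The supremum is over finite martingales $M_1,M_2,\dots$ in the unit ball, independent of the signs, with the convention $M_0=0$. Let $\tau$ be the least constant such that
$$\mathbb E\Big\|\sum_i\zeta_i\Big\|_*^p\le\tau^p\sum_i\mathbb E\|\zeta_i\|_*^p$$
for all martingale difference sequences.

**Theorem 4.5.** Let Assumptions 4.1–4.3 hold for any norm on $\mathbb R^d$. Choose
$$T=\big\lceil\beta\sqrt{2Lr/\varepsilon}\big\rceil,\qquad b=\max\big\{1,\big\lceil(12\beta\tau\sigma/\varepsilon)^q/T\big\rceil\big\}.$$
Steps 2 and 3 of Algorithm 1 can be replaced by a deterministic rule $u_k=u_k(g_1,\dots,g_k)\in W$ so that the output satisfies (1). The counts are
$$KT\le C\beta\,\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}},\qquad KTb\le C\beta\,\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}+C\,\frac{\Delta\rho^{1/2}}{\varepsilon^{3/2}}\Big(\frac{12\beta\tau\sigma}\varepsilon\Big)^q.$$

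The constant $\beta$ is at most the unconditional martingale difference (UMD) constant of the norm. For fixed $p$, it is therefore dimension-free for the $\ell_s$ and Schatten-$s$ norms with $1<s<\infty$. It is polylogarithmic in $d$ for $s\in\{1,\infty\}$, for all mixed norms $\ell_s(\ell_t)$, and for subspaces of these spaces (Hytönen et al., 2016, Chapters 4–5).

For a quadratic objective, one may take $\rho=\varepsilon^3/\Delta^2$. This gives $\mathcal O(\beta\sqrt{\Delta L}/\varepsilon)$ iterations.

### 4.3 An episode needs only one regret bound

**Lemma 4.6.** Let Assumption 4.2 hold. Consider an episode with arbitrary steps $u_k\in W$. Put $H=\nabla^2f(x_0)$ and
$$\mathcal R=\max_{v\in W}\sum_{k=1}^T\langle\nabla f(y_k),u_k-v\rangle+\frac14\sum_{k=1}^TH[\delta_k,\delta_k]+\frac{LD^2}4.$$
Then
$$r\|\nabla f(\bar y)\|_*\le f(x_0)-f(x_T)+\mathcal R+2\rho r^3.$$
In particular, under (3) and Assumption 4.1, the output satisfies (1) whenever $\mathbb E\mathcal R\le\varepsilon r/2$ in every episode.

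### 4.4 Two pathwise Burkholder-type inequalities

The first inequality bounds a matrix quadratic variation by the squared logarithm of the preconditioner's growth. The matrices need not commute.

**Lemma 4.7.** Let $0\preceq Z_k\preceq I$, $A_1=aI$ with $a>0$, and $A_{k+1}=A_k+A_k^{1/2}Z_kA_k^{1/2}$. Then
$$\Big\|\sum_{k=1}^TZ_k\Big\|_{\rm op}\le\frac2{\pi^2}\Big(4+\ln\frac{\|A_{T+1}\|_{\rm op}}a\Big)^2.$$

The second says that a learner who sees $g_k$ before choosing $u_k$ can afford any convex cost that a martingale can afford.

**Lemma 4.8.** Let $W\subset\mathbb R^d$ be compact and convex, and let $\Phi:W^T\to\mathbb R$ be continuous and convex. There is a Borel rule $u_k=u_k(g_1,\dots,g_k)\in W$ such that, for every sequence $(g_k)$ and every $v\in W$,
$$\sum_{k=1}^T\langle g_k,u_k-v\rangle+\Phi(u_1,\dots,u_T)\le\sup_M\mathbb E\,\Phi(M_1,\dots,M_T).$$
The supremum is over $W$-valued martingales.

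## 5 What Cannot Be Improved?

The theorems of this section are proved in Appendix B. The output of an algorithm counts as a query.

### 5.1 Both terms are necessary

**Theorem 5.1.** Let $\varepsilon\le c\min\{L^2/\rho,(\Delta^2\rho)^{1/3}\}$, and consider instances satisfying Assumptions 4.1–4.3.

(a) In every normed space of sufficiently large dimension, a deterministic algorithm with exact values and gradients needs at least
$$c\,\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}$$
queries to guarantee (1). In a block geometry, $d\ge C\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}$ suffices.

(b) Suppose also that $\varepsilon\le c\sigma$. Consider $R$ blocks of size $1\times n$, or one block of size $R\times n$, with $n$ sufficiently large. Every randomized algorithm using stochastic gradients needs at least
$$c\,R\,\Delta\rho^{1/2}\varepsilon^{-3/2}(c\sigma/\varepsilon)^q$$
samples to guarantee (1).

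Part (a) transfers the bound of Zhou (2026) to other norms. We include a short proof to make the parameter dependence explicit.

### 5.2 Normalization is optimal when the geometry is ignored

**Theorem 5.2.** Equip $\mathbb R^d$ with the $\ell_1$ norm. Let $N+1\le\Delta L/(10\varepsilon^2)$ and $d\ge4^N$. For every deterministic algorithm with exact values and gradients, there is a convex quadratic satisfying Assumptions 4.1 and 4.2 on which each of the first $N$ queries has $\|\nabla f\|_*\ge2\varepsilon$.

With exact gradients, normalized descent needs $\mathcal O(\Delta L/\varepsilon^2)$ steps in every norm. Theorem 5.2 shows that this uniform guarantee cannot be improved, even when $\rho=0$. In particular, $\beta$ cannot be dropped from Theorem 4.5.

**Remark 5.3.** Prescribed step lengths are a separate obstruction. Suppose every step has length $\eta$, and the output is uniform among $N\ge2$ iterates. Assume $8\varepsilon^2\le\Delta L$ and work in dimension one.

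On a quadratic of curvature $L$, consecutive gradient norms sum to at least $L\eta$. Hence (1) forces $\eta\le3\varepsilon/L$. On $\frac{4\varepsilon^2}{\Delta}(x-\frac\Delta{2\varepsilon})^2$, the gradient norm is at least $2\varepsilon$ for $|x|\le\Delta/(4\varepsilon)$. Hence (1) forces $N\eta>\Delta/(4\varepsilon)$. Together these give $N>\Delta L/(12\varepsilon^2)$, however the directions are chosen.

## 6 Discussion

### 6.1 Why clipping is safe here

Fang, Demmel and Lavaei (2026) trace the difficulty with clipping to the correlation between a preconditioner and the current gradient. In Algorithm 1, $P_k$ depends only on earlier samples. Clipping acts on the accumulated step, in the metric of $P_k$. The resulting regret bound holds for every input sequence, so the preconditioner needs no moment bounds.

### 6.2 An application to bilinear games

Let $F(u)=Hu+F(0)$, where $H$ is skew-symmetric and $\|H\|\le L$. Let $W$ be the unit ball. Apply Lemma 4.8 with $g_k=F(u_{k-1}+\delta_{k-1})$, $u_0=\delta_0=0$ and $\Phi=L\,\mathbb E_e\|\sum_ke_k\delta_k\|^2$. Summation by parts gives
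$$\sum_k\langle F(u_k)-g_k,u_k-v\rangle=\langle H\delta_T,u_T-v\rangle-\sum_{k<T}\langle H\delta_k,\delta_{k+1}\rangle\le4L+\Phi.$$
The last step writes the sum as $\mathbb E_e\langle H\sum_{k<T}e_k\delta_k,\sum_{k<T}e_k\delta_{k+1}\rangle$ and applies Cauchy–Schwarz. The averaged iterate therefore has duality gap at most $(\beta^2+4)L/T$.

For box-constrained $\ell_\infty$ regression, this is the $\tilde{\mathcal O}(1/T)$ rate of Sherman (2017), obtained using only products with the matrix and its transpose. The bound concerns queries and says nothing about running time.

### 6.3 Limitations and future work

For matrix blocks, step 2 is a convex quadratic program over a spectral ball, which we assume is solved exactly. It costs more than a Muon step. We do not know how to compute the rule of Theorem 4.5 efficiently. Both theorems use the problem parameters. It remains open whether $\ell$ can be removed from Theorem 4.4, and whether a polylogarithmic factor suffices for every norm.

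## 7 Conclusion

Under a Lipschitz Hessian, the sign, layer-wise and spectral geometries admit the Euclidean accelerated rate together with the optimal heavy-tailed sample term. Diagonal and two-sided preconditioners suffice because, by Grothendieck's inequality, they dominate every Hessian that these geometries allow.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.6

Let $\varphi$ be the second-order Taylor polynomial of $f$ at $x_0$. The points $x_k$, $y_k$ and $\bar y$ lie within distance $TD=r$ of $x_0$. On that ball,
$$|f-\varphi|\le\rho r^3/6,\qquad\|\nabla f-\nabla\varphi\|_*\le\rho r^2/2.$$
The midpoint rule is exact for $\varphi$, and the midpoint of $x_{k-1}$ and $x_k$ is $y_k+\delta_k/2$. Hence
$$\varphi(x_k)-\varphi(x_{k-1})=\langle\nabla\varphi(y_k),u_k\rangle+\tfrac12H[\delta_k,u_k].$$
Since $H$ is symmetric,
$$2H[\delta_k,u_k]=H[u_k,u_k]-H[u_{k-1},u_{k-1}]+H[\delta_k,\delta_k].$$
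Sum over $k$ and use that $\nabla\varphi$ is affine. For any $v\in W$,
$$\varphi(x_T)-\varphi(x_0)=\sum_k\langle\nabla\varphi(y_k),u_k-v\rangle+T\langle\nabla\varphi(\bar y),v\rangle+\tfrac14H[u_T,u_T]+\tfrac14\sum_kH[\delta_k,\delta_k].$$
Choose $v$ with $\langle\nabla f(\bar y),v\rangle=-D\|\nabla f(\bar y)\|_*$. Replacing $\varphi$ by $f$ costs at most $\rho r^3/6$ on the left, $\rho r^3$ in the first sum, and $\rho r^3/2$ in the next term. Also $H[u_T,u_T]\le LD^2$. This proves the inequality.

By (3), $2\rho r^3=\varepsilon r/4$. Summing over episodes and taking expectations gives
$$\mathbb E\|\nabla f(\hat x)\|_*\le\frac\Delta{Kr}+\frac\varepsilon2+\frac\varepsilon4\le\varepsilon.\qquad\blacksquare$$

### A.2 The regret of the preconditioned step

We use the noncommutative Grothendieck inequality of Pisier, in the form due to Haagerup (1985, Theorem 1.1). For a bounded complex bilinear form $V$ on a $C^*$-algebra, there are states $\phi_1,\dots,\phi_4$ such that
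$$|V(x,y)|\le\|V\|\big(\phi_1(x^*x)+\phi_2(xx^*)\big)^{1/2}\big(\phi_3(y^*y)+\phi_4(yy^*)\big)^{1/2}.$$

**Lemma A.1.** In a block geometry, if $\|H\|\le L$, then for all $\delta_k\in\mathcal X$,
$$\sum_kH[\delta_k,\delta_k]\le2L\Big(\Big\|\sum_k\delta_k\delta_k^\top\Big\|_{\rm op}+\Big\|\sum_k\delta_k^\top\delta_k\Big\|_{\rm op}\Big).$$

*Proof.* Pad the matrices with zeros to make them square. The coordinate projection onto $\mathcal X$ is a contraction in operator norm, so $H$ extends to all real square matrices with the same norm.

Let $V$ be the complex bilinear extension. Entrywise real and imaginary parts do not increase the operator norm, so $|\operatorname{Re}V(x,y)|\le2L\|x\|\|y\|$. Multiplying $x$ by a phase gives $\|V\|\le2L$.

Apply Haagerup's inequality with $x=y=\delta_k$. Bound the geometric mean by the arithmetic mean and sum over $k$. The claim follows because states have norm one. $\blacksquare$

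**Lemma A.2.** Let $a=L/(2d)$. For any inputs $g_k$, any $v\in W$ and any $\|H\|\le L$, steps 2 and 3 satisfy
$$\sum_k\langle g_k,u_k-v\rangle+\frac14\sum_kH[\delta_k,\delta_k]+\frac{LD^2}4+\frac\gamma2\sum_k|\delta_k|^2\le4\ell^2LD^2+\frac{\gamma RD^2}2.$$

*Proof.* Write $|w|_k^2=\langle w,P_k(w)\rangle$, $\Theta_k=\operatorname{tr}A_k+\operatorname{tr}B_k$ and $\Theta=\Theta_{T+1}$. The optimality condition in step 2 gives
$$\langle g_k,u_k-v\rangle\le\tfrac12|v-u_{k-1}|_k^2-\tfrac12|v-u_k|_k^2-\tfrac12|\delta_k|_k^2.$$
Taking traces in step 3 gives
$$|\delta_k|_k^2=8D^2(\Theta_{k+1}-\Theta_k)+\gamma|\delta_k|^2.$$
The increments of $A_k$ and $B_k$ are positive semidefinite, and $\|v-u_k\|\le2D$. Therefore
$$|v-u_k|_{k+1}^2-|v-u_k|_k^2\le4D^2(\Theta_{k+1}-\Theta_k).$$
Finally, $\Theta_1\le L$ and $|v|_1^2=(2a+\gamma)|v|^2\le(L+\gamma R)D^2$. Summing over $k$ yields
$$\sum_k\langle g_k,u_k-v\rangle+\frac\gamma2\sum_k|\delta_k|^2\le\frac52LD^2+\frac{\gamma RD^2}2-2D^2\Theta. \tag{4}$$

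Apply Lemma 4.7 to $Z_k=\delta_k\delta_k^\top/(8D^2)$ and to $Z_k=\delta_k^\top\delta_k/(8D^2)$. Both final factors have operator norm at most $\Theta$, and $4+\ln(\Theta/a)=\ell+\ln(\Theta/L)$. Lemma A.1 then gives
$$\frac14\sum_kH[\delta_k,\delta_k]\le\frac{16}{\pi^2}LD^2\Big(\ell+\ln_+\frac\Theta L\Big)^2\le\frac{13}4\ell^2LD^2+2D^2\Theta. \tag{5}$$
The last step uses $(\ln_+t)^2\le0.55\,t$ and $32/\pi^2<13/4$.

Add (4) and (5). The terms in $\Theta$ cancel. Since $\ell\ge4$, we have $\frac52+\frac14\le\frac34\ell^2$, which completes the proof. $\blacksquare$

### A.3 Proof of Theorem 4.4

Put $s=\varepsilon/24$, so that $\gamma=Ts/(RD)$. Let $\xi_k=g_k-\nabla f(y_k)$.

We split the noise for the analysis only. If $\sigma=0$, both parts below are zero. Otherwise define $\vartheta$ by $\sigma^p\vartheta^{1-p}=s$. For each sample noise $\zeta$, let $\zeta'$ be $\zeta\mathbf 1\{\|\zeta\|_*\le\vartheta\}$ minus its conditional mean, and let $\zeta''=\zeta-\zeta'$. Since $|\zeta|\le\|\zeta\|_*$,
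$$\mathbb E|\zeta'|^2\le\sigma^p\vartheta^{2-p}=s^2(\sigma/s)^q\le\frac{s^2Tb}R,\qquad\mathbb E\|\zeta''\|_*\le2s.$$
Averaging within batches gives $\xi_k=\xi_k'+\xi_k''$. By orthogonality of martingale differences,
$$\mathbb E\Big|\sum_k\xi_k'\Big|^2=\sum_k\mathbb E|\xi'_k|^2\le\frac{T^2s^2}R,\qquad\mathbb E\|\xi_k''\|_*\le2s.$$

For every $v\in W$, writing $u_k=u_{k-1}+\delta_k$ gives
$$-\sum_k\langle\xi_k,u_k-v\rangle\le-\sum_k\langle\xi_k',u_{k-1}\rangle+\frac\gamma2\sum_k|\delta_k|^2+\frac1{2\gamma}\sum_k|\xi_k'|^2+\sqrt RD\Big|\sum_k\xi_k'\Big|+2D\sum_k\|\xi_k''\|_*.$$
The first sum on the right has mean zero. The second is absorbed by Lemma A.2. Hence
$$\mathbb E\mathcal R\le4\ell^2LD^2+\frac{\gamma RD^2}2+\frac{T^2s^2}{2\gamma R}+rs+4rs=\frac{4\ell^2Lr^2}{T^2}+6rs\le\frac{\varepsilon r}2.$$
Lemma 4.6 now gives (1).

In the stated range of $\varepsilon$, both $\Delta/(\varepsilon r)$ and $Lr/\varepsilon$ are bounded below by absolute constants. Thus
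$$K\le C\Delta\rho^{1/2}\varepsilon^{-3/2},\qquad T\le C\ell L^{1/2}(\rho\varepsilon)^{-1/4},\qquad Tb\le T+R(24\sigma/\varepsilon)^q.$$
The counts follow. $\blacksquare$

### A.4 Proof of Theorem 4.5

Put $s=\varepsilon/(12\beta)$, $\lambda=Ts(\beta D)^{1-q}$ and $S=\sum_ke_k\delta_k$. Use the rule of Lemma 4.8 for the convex function
$$\Phi(u_1,\dots,u_T)=\frac L4\mathbb E_e\|S\|^2+\lambda\,\mathbb E_e\|S\|^q.$$
By the definition of $\beta$,
$$\sup_M\mathbb E\Phi(M)\le\frac{\beta^2LD^2}4+\lambda(\beta D)^q=\frac{\beta^2LD^2}4+\beta rs.$$
The first part of $\Phi$ pays for curvature, because
$$\sum_kH[\delta_k,\delta_k]=\mathbb E_eH[S,S]\le L\,\mathbb E_e\|S\|^2.$$
The second part pays for the dependence of $\delta_k$ on $\xi_k=g_k-\nabla f(y_k)$. By Young's inequality,
$$-\sum_k\langle\xi_k,\delta_k\rangle=-\mathbb E_e\Big\langle\sum_ke_k\xi_k,S\Big\rangle\le\lambda\,\mathbb E_e\|S\|^q+\lambda^{1-p}\,\mathbb E_e\Big\|\sum_ke_k\xi_k\Big\|_*^p.$$
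For any fixed signs, the choice of $b$ gives
$$\mathbb E\Big\|\sum_ke_k\xi_k\Big\|_*^p\le\tau^p\sigma^pTb^{1-p}\le(Ts)^p.$$
We also have $\lambda^{1-p}(Ts)^p=\beta rs$. The remaining noise terms satisfy $\mathbb E\langle\xi_k,u_{k-1}\rangle=0$ and $\mathbb E\max_{v\in W}\langle\sum_k\xi_k,v\rangle\le rs$. Therefore
$$\mathbb E\mathcal R\le\frac{(\beta^2+1)LD^2}4+3\beta rs\le\frac{\varepsilon r}2.$$
Apply Lemma 4.6 and count as in A.3. $\blacksquare$

## B Proofs for Section 5

Both parts of Theorem 5.1 use a link function of the kind introduced by Carmon et al. (2020). Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Put $\chi(t)=5(2+\arctan t)$ and
$$h(s,t)=\psi(-s)\chi(-t)-\psi(s)\chi(t).$$
This function has the following properties.

- It is bounded, as are its derivatives up to order three.
- Both partial derivatives are nonpositive.
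- If $|s|\ge1/2$ and $|t|\le2$, then $\partial_th\le-1$.
- If $|s|\le1/4$, then $h=0$ and $\nabla h=0$.

In this appendix, $K$ denotes the number of links.

### B.1 Proof of Theorem 5.1(a)

We use a chain of blocks, following Zhou (2026). For $z=(z_1,\dots,z_K)\in(\mathbb R^{3n})^K$, set
$$\alpha_i=n^{-1/2}\sum_{j\le n}z_{i,j},\qquad\omega_i=n^{-1/2}\sum_{j>2n}z_{i,j},\qquad\omega_0=1,$$
$$F(z)=\sum_{i=1}^Kh(\omega_{i-1},\alpha_i)+\frac\Lambda2\sum_{i=1}^K\sum_{j<3n}(z_{i,j+1}-z_{i,j})^2.$$
Here $\Lambda=2(2C_0+1)n^2$, where $C_0$ bounds the partial derivatives of $h$. The gradient of $F$ is $Cn^2$-Lipschitz, its Hessian is $C$-Lipschitz, and $F(0)-\inf F\le CK$.

**The gradient is large when $\omega_K=0$.** Suppose instead that $\omega_K=0$ and $|\nabla F(z)|\le1/2$. Let $\mathcal L$ be the Laplacian of the path on $3n$ vertices. Then $|\Lambda\mathcal Lz_i|\le2C_0+1$ for every $i$. The spectral gap of $\mathcal L$ is $4\sin^2(\pi/6n)\ge n^{-2}$. Thus $z_i$ is within distance $1/2$ of a constant vector, and $|\alpha_i-\omega_i|\le1$.

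Take the first $i$ with $|\omega_i|<1/2$. Then $|\omega_{i-1}|\ge1/2$ and $|\alpha_i|\le2$. The derivative of $F$ along the positive constant unit vector of block $i$ is at most $-1/\sqrt3$, a contradiction.

**Progress is slow.** Order the coordinates lexicographically and divide them into consecutive groups. Each coordinate in a middle third is a group. The last third of block $i$ and the first third of block $i+1$ form one group. The first third of block $1$ and the last third of block $K$ are the first and last groups. There are more than $Kn$ groups. If $z$ is supported on the first $t-1$ groups, then $\nabla F(z)$ is supported on the first $t$.

By Dvoretzky's theorem, in sufficiently large dimension there is a linear map $J:\mathbb R^{4Kn}\to\mathbb R^d$ with $|w|/2\le\|Jw\|_*\le|w|$. The nuclear norm has cotype 2 with an absolute constant, so $d\ge CKn$ suffices in a block geometry (Figiel, Lindenstrauss and Milman, 1977). Define
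$$f(x)=5\varepsilon\mu\,F(U^\top J^\top x/\mu),$$
where $U$ has $3Kn$ orthonormal columns.

At query $t\le Kn$, choose the columns of group $t$ orthogonal to all earlier columns and to $J^\top x_1,\dots,J^\top x_t$. Afterwards, choose the remaining columns orthogonal to all of these vectors. Then $U^\top J^\top x_t$ is supported on the first $t-1$ groups, so each answer depends only on columns already chosen. Every one of these queries has $\omega_K=0$, and hence $\|\nabla f(x_t)\|_*>\varepsilon$.

Assumptions 4.1 and 4.2 hold with
$$\mu=C\sqrt{\varepsilon/\rho},\qquad n=\lfloor c\sqrt{L\mu/\varepsilon}\rfloor,\qquad K=\lfloor c\Delta/(\varepsilon\mu)\rfloor.$$
The restriction on $\varepsilon$ makes both integers positive, and $Kn$ has the claimed order. $\blacksquare$

### B.2 Proof of Theorem 5.1(b)

We combine the rarely revealed chain of Arjevani et al. (2023) with a direct sum, as Hübler, Pethick and Sra (2026) do for Lipschitz gradients.

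**One chain.** Let $\theta_1,\dots,\theta_K$ be independent uniform unit vectors in $\mathbb R^M$. For $x\in(\mathbb R^M)^K$, put
$$w_i=\frac{x_i}{\sqrt{1+|x_i|^2}},\qquad z_i=4\langle\theta_i,w_i\rangle,\qquad z_0=1,$$
$$G(x)=\sum_{i=1}^K\Big(h(z_{i-1},z_i)+\sqrt{1+|x_i|^2}\Big).$$
Each summand involves at most two consecutive $x_i$. Its derivatives of orders one to three are bounded by absolute constants. Thus the gradient and Hessian of $G$ are $C$-Lipschitz, and $G(0)-\inf G\le CK$.

We claim that $|z_K|\le1/4$ implies $|\nabla G|\ge1/2$. Take the first $i$ with $|z_i|<1/2$. Then $|\langle\theta_i,w_i\rangle|\le1/8$ and
$$\nabla_{x_i}G=w_i-\kappa\big(\theta_i-\langle\theta_i,w_i\rangle w_i\big)\quad\text{for some }\kappa\ge4/\sqrt{1+|x_i|^2}.$$
If $\kappa\ge1$, the inner product with $-\theta_i$ is at least $63/64-1/8$. If $\kappa<1$, then $|w_i|^2>15/16$, and the inner product with $w_i$ is at least $15/16-1/128$. This proves the claim.

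**The sum and its oracle.** Let $F=R^{-1}\sum_{j=1}^RG^j(x^j)$, with independent copies $G^j$. Its gradient and Hessian are $C$-Lipschitz in the norm $\max_j|x^j|$, whose dual is $\sum_j|g^j|$. For an $R\times n$ matrix, place $x^j$ in row $j$ on its own set of columns. Restriction to these entries is a contraction, and the nuclear norm of a matrix supported on them is $\sum_j|g^j|$. The same proof therefore covers both geometries.

For copy $j$, let $i_j\ge0$ be the largest index with $|z^j_{i_j}|>1/4$. Let $\phi_j$ be the gradient of $h(z^j_{i_j},z^j_{i_j+1})$, or zero if $i_j=K$. Fix $\nu\in(0,1]$. At each call, draw $\iota\in\{0,\dots,R\}$ with $\mathbb P(\iota=j)=\nu/R$ for $j\ge1$, and return
$$\nabla F(x)+\sum_{j=1}^R\Big(\frac{\mathbf 1\{\iota=j\}}\nu-\frac1R\Big)\phi_j.$$
This estimate is unbiased. Its noise has dual norm at most $C(1+\mathbf 1\{\iota\ne0\}/\nu)$, and hence $L^p$ norm at most $C\nu^{-1/q}$. Given the indices $i_j$, the answer involves $\theta_i^j$ only for $i\le i_j+\mathbf 1\{\iota=j\}$.

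**Progress is slow.** Consider $N\le RK/(2\nu)$ calls, followed by the output as query $N+1$. Condition on the algorithm's seed and all draws of $\iota$. Let $c_j(t)$ count the draws equal to $j$ before call $t$.

Define an auxiliary run as follows. At call $t$, the oracle selects $i_j$ among the indices at most $c_j(t)$, and discards the links with index above $i_j+1$. By induction, query $t$ of this run is independent of every $\theta_i^j$ with $i>c_j(t)$. For each such pair, concentration on the sphere gives
$$\mathbb P(|z_i^j|>1/4)\le2e^{-M/512}.$$
Take $M\ge512\ln(8(N+1)RK)$. With probability at least $3/4$, none of these events occurs. In that case the real and auxiliary runs coincide, and the output has $|z_K^j|\le1/4$ whenever $c_j(N+1)<K$.

Markov's inequality gives $\mathbb P(c_j(N+1)\ge K)\le1/2$. Each copy therefore has gradient norm at least $1/2$ with probability at least $1/4$. It follows that $\mathbb E\|\nabla F(\hat x)\|_*\ge1/8$, and the same bound holds for some fixed choice of the vectors $\theta_i^j$.

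Finally, set $f(x)=9\varepsilon\mu F(x/\mu)$ and scale the oracle accordingly. All three assumptions hold with
$$\mu=C\sqrt{\varepsilon/\rho},\qquad K=\lfloor c\Delta/(\varepsilon\mu)\rfloor,\qquad\nu=(C\varepsilon/\sigma)^q.$$
The expected gradient norm exceeds $\varepsilon$, and $RK/(2\nu)$ has the claimed order. $\blacksquare$

### B.3 Proof of Theorem 5.2

Let $z_0$ be the all-ones vector and $S_0=\{1,\dots,d\}$. After query $x_t$, choose a vertex $z_t$ of the polytope
$$\{z\in[-1,1]^d:\ \operatorname{supp}z\subseteq S_{t-1},\ \langle z,x_s\rangle=0\text{ for all }s\le t\}.$$
At most $t$ of its coordinates in $S_{t-1}$ lie strictly between $-1$ and $1$. After replacing $z_t$ by $-z_t$ if necessary, the set $S_t=\{i:z_{t,i}=1\}$ has size at least $(|S_{t-1}|-t)/2$. Hence $|S_N|\ge2^{-N}d-N\ge1$.

Put $z_{N+1}=0$, $w_t=z_{t-1}-z_t$ and
$$F(x)=\frac12\sum_{t=1}^{N+1}(\langle w_t,x\rangle-1)^2.$$
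For $s>t$ we have $\langle w_s,x_t\rangle=0$. Since $\sum_sw_s=z_0$,
$$\nabla F(x_t)=\sum_{s\le t}\langle w_s,x_t\rangle w_s-z_0.$$
This vector and the value $F(x_t)$ are determined once $z_t$ is chosen, so the answers are consistent. The vectors $w_1,\dots,w_t$ vanish on $S_t$. Thus $\|\nabla F(x_t)\|_\infty\ge1$.

For each coordinate $i$, the sequence $(z_{t,i})_t$ consists of ones, then one value $\omega\in[-1,1)$, then zeros. Therefore
$$\sum_tw_{t,i}^2=(1-\omega)^2+\omega^2\le5.$$
By Cauchy–Schwarz, every entry of $\nabla^2F$ is at most $5$ in absolute value. So $F$ is $5$-smooth in $\ell_1$.

Take $f(x)=2\varepsilon\mu F(x/\mu)$ with $\mu=10\varepsilon/L$, applying the construction to the rescaled queries. This convex quadratic is $L$-smooth and satisfies
$$f(0)-\inf f\le10\varepsilon^2(N+1)/L\le\Delta.$$
Its gradient has dual norm at least $2\varepsilon$ at every query. $\blacksquare$

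## C The Burkholder-Type Inequalities

### C.1 Proof of Lemma 4.7

Fix $\lambda>0$ and put
$$Q_k=(A_k+\lambda I)^{-1},\qquad C_k(\lambda)=A_k^{1/2}Q_k,\qquad Y_k=Q_k^{1/2}A_k^{1/2}Z_kA_k^{1/2}Q_k^{1/2}.$$
Since $0\preceq Y_k\preceq I$, we have $I-(I+Y_k)^{-1}\succeq Y_k/2$. Consequently
$$Q_k-Q_{k+1}=Q_k^{1/2}\big(I-(I+Y_k)^{-1}\big)Q_k^{1/2}\succeq\tfrac12C_k(\lambda)Z_kC_k(\lambda).$$
Write $\Lambda=\|A_{T+1}\|_{\rm op}\ge a$. Summing over $k$, for every Euclidean unit vector $w$,
$$\sum_k|Z_k^{1/2}C_k(\lambda)w|^2\le2\Big(\frac1{a+\lambda}-\frac1{\Lambda+\lambda}\Big)\le2\min\Big\{\frac1a,\frac1\lambda,\frac\Lambda{\lambda^2}\Big\}.$$
For every $x>0$, we have $\int_0^\infty\frac{\sqrt x}{(x+\lambda)\sqrt\lambda}\,d\lambda=\pi$. Hence $\int_0^\infty C_k(\lambda)\lambda^{-1/2}d\lambda=\pi I$. Minkowski's integral inequality gives
$$\pi\Big(\sum_k|Z_k^{1/2}w|^2\Big)^{1/2}\le\sqrt2\Big(\int_0^a\frac{d\lambda}{\sqrt{a\lambda}}+\int_a^\Lambda\frac{d\lambda}\lambda+\int_\Lambda^\infty\frac{\sqrt\Lambda\,d\lambda}{\lambda^{3/2}}\Big)=\sqrt2\Big(4+\ln\frac\Lambda a\Big).$$
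Square both sides and maximize over $w$. $\blacksquare$

### C.2 Proof of Lemma 4.8

For $0\le k<T$ and $v\in W$, define
$$U_k(u_1,\dots,u_k;v)=\sup\mathbb E\,\Phi(u_1,\dots,u_k,M_{k+1},\dots,M_T).$$
The supremum is over $W$-valued martingales $(M_{k+1},\dots,M_T)$ with mean $v$. Put $U_T(u_1,\dots,u_T;v)=\Phi(u_1,\dots,u_T)$. These functions have three properties.

- $U_k$ is convex and continuous in $(u_1,\dots,u_k)$, with the modulus of continuity of $\Phi$.
- $U_k$ is concave in $v$, because a mixture of two martingales is a martingale.
- $U_k(u_1,\dots,u_{k-1},v;v)\le U_{k-1}(u_1,\dots,u_{k-1};v)$, because one may take $M_k\equiv v$.

Define the potential
$$\Psi_k=\sup_{v\in W}\Big\{\sum_{j\le k}\langle g_j,u_j-v\rangle+U_k(u_1,\dots,u_k;v)\Big\}.$$
It is continuous in all its arguments and convex in $u_k$. Let $u_k$ be its minimizer over $W$ of least Euclidean norm. This is a Borel function of $g_1,\dots,g_k$.

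The expression in braces is continuous and convex in $u_k$ on the compact set $W$, and concave in $v$. By the minimax theorem (Fan, 1953), we may exchange the minimum over $u_k$ with the supremum over $v$. After the exchange, choosing $u_k=v$ and using the third property gives $\Psi_k\le\Psi_{k-1}$. Therefore
$$\Psi_T\le\Psi_0=\sup_M\mathbb E\,\Phi(M_1,\dots,M_T),$$
which is the claim. $\blacksquare$
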